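\documentclass[11pt]{article}
\usepackage[numbers,square]{natbib}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=0.8in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\Go}{\Gamma_{out}}

\title{Preconditioning for the time-dependent Stokes equations:
  sharp field-of-values constants and stage-independent bounds
  with variable viscosity and outflow}
\author{Claude}
\date{Autonomous unpublished manuscript}

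\begin{document}
\maketitle

\begin{abstract}
  We find the best possible field-of-values constants of a block
  triangular preconditioner for saddle-point problems with a coercive,
  nonsymmetric leading block. We then apply the result to Taylor--Hood
  discretizations of the time-dependent Stokes equations. Time is
  discretized by a discontinuous Galerkin method, or by an
  algebraically stable Runge--Kutta method with invertible matrix and
  positive weights. With a matrix-valued weight on the stages, one
  real Cahouet--Chabard block per stage gives field-of-values bounds
  that are independent of the number of stages $s$, the time step, the
  mesh size, and the size and time variation of the viscosity. Only
  the spatial contrast of the viscosity enters. Inexact blocks are
  allowed. Under mild conditions on the boundary and on the mesh near
  it, so are nonconvex Lipschitz domains, graded shape-regular meshes
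  and outflow boundaries. For the stage-weighted preconditioners of
  Henr\'iquez, Lee and Rhebergen we show that the product of the two
  constants decays at least like $s^{-2}$.
\end{abstract}

\section{Introduction}
\label{s:introduction}

This paper is about Field-Of-Values (FOV) equivalent preconditioners
for one step of an $s$-stage implicit Runge--Kutta (RK) method, or of
a discontinuous Galerkin (DG) method of degree $s-1$, applied to the
Stokes equations. Let $\Omega \subset \R^d$, $d \in \{2,3\}$, be a
bounded Lipschitz polygon or polyhedron whose boundary is split into a
Dirichlet part $\Gamma_D$ and a possibly empty outflow part $\Go$. For
a given force $f$ and initial velocity, the velocity $u$ and pressure
$p$ solve
\begin{equation}
  \label{eq:stokes}
  \begin{aligned}
    \partial_t u - \nabla\cdot(\nu\nabla u) + \nabla p &= f \ \text{ in } \Omega,
    &\qquad u &= 0 \ \text{ on } \Gamma_D,
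    \\
    \nabla\cdot u &= 0 \ \text{ in } \Omega,
    & (\nu\nabla u - pI)n &= 0 \ \text{ on } \Go.
  \end{aligned}
\end{equation}
The viscosity is measurable and satisfies
\begin{equation}
  \label{eq:viscosity}
  \nu_0(t) \le \nu(x,t) \le \chi\,\nu_0(t)
\end{equation}
for a number $\chi \ge 1$, the spatial contrast. The measurable
function $\nu_0$ lies between two positive constants, which do not
appear in our FOV bounds.

For backward Euler, the preconditioner of Cahouet and Chabard
\cite{CC} is robust in the mesh size, the time step and a constant
viscosity. Mardal and Winther \cite{MW} derive this from a
parameter-uniform inf-sup condition on convex domains. Convexity is
removed in \cite{MSW}, where the Taylor--Hood element is treated in
two dimensions under mesh restrictions. A Fortin operator for the
lowest-order element in any dimension is given in \cite{DST}. These
works concern Dirichlet boundary conditions.

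Higher-order time stepping leads to nonsymmetric systems, for which
Loghin and Wathen \cite{LW} provide an FOV framework. Henr\'iquez, Lee
and Rhebergen \cite{HLR} prove a variant of their result
\cite[Theorem~1]{HLR} and apply it to \eqref{eq:stokes} with constant
$\nu$ and $\Go = \emptyset$. They make the velocity block coercive by
scalar weights on the Radau IIA stages, which they verify numerically
for $s \le 7$, or by an exponential weight in the DG method. Their
preconditioners are robust in the mesh size, the time step and $\nu$,
with constants that depend on $s$. Their experiments use a nonconvex
domain with an outflow boundary, which their analysis does not cover.

The dependence on $s$ is better understood for problems without a
constraint. For DG time stepping with a symmetric positive definite
spatial operator that is constant over the step, Smears \cite{Smears}
symmetrizes the system and obtains a condition number of at most $4$
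for every degree. Basting and B\"ansch \cite{BB} obtain uniform bounds
after block diagonalization in time, a transformation that becomes
ill-conditioned at high degree (see \cite{Smears}). The real Schur
form used in \cite{SKP} avoids this, but its blocks are solved one
after another. Leveque et al.\ \cite{LBMP} decouple the stages by a
singular value decomposition of the RK matrix. They locate the
preconditioned spectrum for the heat equation and test the method on
the Stokes equations. An augmented Lagrangian preconditioner for
stage-dependent flow operators is studied numerically in \cite{LHO}.

We strengthen the results of \cite{HLR} in three ways.
\begin{enumerate}
\item Theorem~\ref{thm:fov} gives the optimal constants under the
  hypotheses of \cite[Theorem~1]{HLR}, and the exact range of scaling
  parameters for which these hypotheses imply FOV equivalence.
\item Theorem~\ref{thm:main} gives a preconditioner with the same kind
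  and number of spatial solves as the Radau IIA preconditioner of
  \cite{HLR}, and with bounds independent of $s$ and of the function
  $\nu_0$. It applies to DG methods and to algebraically stable RK
  methods with invertible matrix and positive weights. If $\chi=1$,
  $\Go=\emptyset$ and the blocks are solved exactly, then $m$ steps of
  GMRES, in the norm defined by the preconditioner, reduce the
  residual at least by the factor $(1-\beta^2/8)^{m/2}$. Here $\beta$
  is the uniform inf-sup constant of backward Euler. The
  preconditioners of \cite{HLR} do not have stage-independent FOV
  constants (Proposition~\ref{prop:diagonal}).
\item Under the conditions on the boundary and the mesh in
  Assumption~\ref{as:geometry}, we prove the required inf-sup
  condition on nonconvex domains with an outflow boundary and without
  quasi-uniformity (Lemma~\ref{lem:stability}).
\end{enumerate}
The bounds do depend on $\chi$, on the domain, on the shape regularity
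of the mesh and on the polynomial degree in space. Convection can be
included at the price of a dependence on the Courant number
(Corollary~\ref{cor:oseen}). The paper is theoretical and reports no
computations.

To remove the dependence on $s$ we multiply the stage equations by
$I+N$, where $N$ is a skew-symmetric $s\times s$ matrix. This imitates
the use of the Hilbert transform in time to make parabolic problems
coercive, an idea that goes back to Kaplan \cite{Kaplan}. See
\cite{SZ,LR} for bounded time intervals. Here $N$ is computed from the
time-stepping scheme and $\nu_0$ by a Lyapunov equation, and the
discrete solution is unchanged.

Section~\ref{s:saddle} contains the abstract theorem. The
discretizations and the weight are analyzed in
Section~\ref{s:stokes}, and the preconditioner in
Section~\ref{s:preconditioning}. Section~\ref{s:limits} shows what
stage weights cannot achieve. Two longer proofs are given in the
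appendices.

\section{Preconditioning nonsymmetric saddle-point problems}
\label{s:saddle}

We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product,
$\|\cdot\|_2$ for the spectral norm and $\sym F = \frac12(F+F^T)$. If
$P$ is symmetric positive definite (SPD), then
$\langle x,y\rangle_P = \langle Px,y\rangle$ and
$\|x\|_P^2 = \langle x,x\rangle_P$. Inequalities between symmetric
matrices are meant in the sense of quadratic forms.

Given SPD matrices $P_v$, $P_q$ and parameters $\omega,\rho>0$, set
\begin{equation}
  \label{eq:matrices}
  \cA = \begin{bmatrix} A & B^T \\ -B & 0 \end{bmatrix},
  \qquad
  \cP = \begin{bmatrix} \omega P_v & 0 \\ 0 & \rho P_q \end{bmatrix},
  \qquad
  \cP_U = \begin{bmatrix} \omega P_v & B^T \\ 0 & \rho P_q \end{bmatrix}.
\end{equation}
Suppose that, for positive constants $\alpha,\gamma,\beta,\eta$ and
all vectors $v$ and $q$,
\begin{subequations}
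  \label{eq:conditions}
  \begin{align}
    \label{eq:aconditions}
    \langle Av,v\rangle &\ge \alpha\|v\|_{P_v}^2,
    & \|Av\|_{P_v^{-1}}^2 &\le \gamma\langle Av,v\rangle,
    \\
    \label{eq:bconditions}
    \|B^Tq\|_{P_v^{-1}} &\ge \beta\|q\|_{P_q},
    & \|Bv\|_{P_q^{-1}}^2 &\le \eta\langle Av,v\rangle.
  \end{align}
\end{subequations}
Then $\cA$ is invertible. The hypotheses of \cite{HLR} consist of the
two left inequalities and
\begin{equation}
  \label{eq:boundedness}
  \|Av\|_{P_v^{-1}} \le c_a\|v\|_{P_v}, \qquad
  \|Bv\|_{P_q^{-1}} \le c_b\|v\|_{P_v}.
\end{equation}
They imply \eqref{eq:conditions} with $\gamma = c_a^2/\alpha$ and
$\eta = c_b^2/\alpha$. Define
\begin{equation*}
  c_\star = \inf_{x\ne0}
  \frac{\langle \cA\cP_U^{-1}x,x\rangle_{\cP^{-1}}}{\|x\|_{\cP^{-1}}^2},
  \qquad
  \bar c_\star = \inf_{x\ne0}
  \frac{\langle \cP_U\cA^{-1}x,x\rangle_{\cP^{-1}}}{\|x\|_{\cP^{-1}}^2}.
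\end{equation*}
If both are positive, $\cA$ and $\cP_U$ are called FOV equivalent. The
residuals of right-preconditioned GMRES in the $\cP^{-1}$ inner
product then obey \cite{Starke}
\begin{equation}
  \label{eq:gmres}
  \|r^m\|_{\cP^{-1}} \le (1-c_\star\bar c_\star)^{m/2}\,\|r^0\|_{\cP^{-1}}.
\end{equation}

\begin{theorem}
  \label{thm:fov}
  Assume \eqref{eq:conditions}, and let $\rho>0$ and
  $\omega>\gamma/4$. Put $\theta = \sqrt{\gamma/(4\omega)}$ and
  \begin{equation*}
    \Phi(x,y) = \tfrac12\Bigl(x+y-\sqrt{(x-y)^2+4\theta^2xy}\Bigr),
    \qquad x,y>0.
  \end{equation*}
  Then $\Phi(x,y) \ge (1-\theta)\min\{x,y\}$, and $\cA$ and $\cP_U$
  are FOV equivalent with
  \begin{equation}
    \label{eq:sharp}
    c_\star \ge \omega^{-1}\Phi(\alpha,\beta^2/\rho),
    \qquad
    \bar c_\star \ge \Phi(1,\rho/\eta).
  \end{equation}
  Conversely, let $0<\alpha\le c_a$, $0<\beta\le c_b$,
  $\gamma=c_a^2/\alpha$ and $\eta=c_b^2/\alpha$. There is a problem
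  satisfying \eqref{eq:conditions} and \eqref{eq:boundedness} for
  which both bounds in \eqref{eq:sharp} are equalities whenever
  $\omega>\gamma/4$, and FOV equivalence fails whenever
  $\omega\le\gamma/4$.
\end{theorem}
\begin{proof}
  This is proved in Appendix~\ref{ap:fov}.
\end{proof}

\begin{remark}
  In \cite[Theorem~1]{HLR} it is required that
  $\omega>c_a^2/(2\alpha)$ and $\rho\omega>c_a^2/(4\alpha)$.
  Theorem~\ref{thm:fov} halves the first threshold and removes the
  second. The formula for $c_\star$ printed there has a positive limit
  as $\rho\to\infty$, while the attained value in \eqref{eq:sharp}
  tends to zero. That formula therefore needs correction for large
  $\rho$, although the FOV equivalence asserted there is true.
\end{remark}

\section{The fully-discrete time-dependent Stokes problem}
\label{s:stokes}

Let $\mathcal T_h = \{T\}$ be a conforming, shape-regular simplicial
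mesh of $\Omega$. We suppose that $\Gamma_D$ is a nonempty union of
closed facets and that $\Go = \partial\Omega\setminus\Gamma_D$. The
remaining boundary facets form the set $\mathcal F_{out}$. The
diameter of a simplex, facet or edge is $h_T$, $h_F$ or $h_e$.

\begin{assumption}
  \label{as:geometry}
  Every simplex has a vertex in the interior of $\Omega$. If
  $\Go\ne\emptyset$, then in addition:
  \begin{enumerate}
  \item[(i)] there is a bounded Lipschitz domain $\Upsilon$, disjoint
    from $\Omega$, such that
    $\widetilde\Omega = \Omega\cup\Go\cup\Upsilon$ is a Lipschitz
    domain;
  \item[(ii)] every $F\in\mathcal F_{out}$ has a vertex near which
    $\partial\Omega$ is flat and contained in $\Go$.
  \end{enumerate}
\end{assumption}

For the backward facing step of \cite{HLR}, condition (i) holds with
$\Upsilon$ a prolongation of the channel.

Fix $k\ge2$. Let $V_h$ be the continuous piecewise polynomial vector
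fields of degree $k$ that vanish on $\Gamma_D$. Let $Q_h$ be the
continuous piecewise polynomials of degree $k-1$, with zero mean if
$\Go=\emptyset$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the
inner product and norm of $L^2(\Omega)$, and
$b(v,q) = -(\nabla\cdot v,q)$. For $\sigma>0$ define
\begin{equation*}
  \|v\|_{v,\sigma}^2 = \sigma\|v\|^2 + \|\nabla v\|^2,
  \qquad
  \|q\|_{q,\sigma}^2
  = \inf_{\substack{q=q_1+q_0\\ q_0,q_1\in Q_h}}
  \bigl(\sigma^{-1}|q_1|_{1,h}^2 + \|q_0\|^2\bigr),
\end{equation*}
where
$|q|_{1,h}^2 = \|\nabla q\|^2 + \sum_{F\in\mathcal
  F_{out}}h_F^{-1}\|q\|_{L^2(F)}^2$. The boundary term is the one used
in the experiments of \cite{HLR}.

\begin{lemma}[Stability]
  \label{lem:stability}
  Under Assumption~\ref{as:geometry} there are $0<\beta\le c_b$,
  depending only on $\Omega$, $\Go$, $k$ and the shape regularity of
  the mesh, such that
  \begin{equation*}
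    \beta\|q\|_{q,\sigma}
    \le \sup_{0\ne v\in V_h}\frac{b(v,q)}{\|v\|_{v,\sigma}}
    \le c_b\|q\|_{q,\sigma}
    \qquad \forall q\in Q_h,\ \forall\sigma>0.
  \end{equation*}
  If $\Go=\emptyset$, one can take $c_b=1$.
\end{lemma}
\begin{proof}
  This is proved in Appendix~\ref{ap:stability}.
\end{proof}

Let $\sM$ and $\sK$ be the matrices of $(u,v)$ and
$(\nabla u,\nabla v)$ on $V_h$, and let $\sB$ be the matrix of
$b$. Let $P_{q,1}$ and $P_{q,0}$ be the matrices of $|\cdot|_{1,h}^2$
and $\|\cdot\|^2$ on $Q_h$. The two norms are represented by
\begin{equation}
  \label{eq:blocks}
  P_v(\sigma) = \sigma\sM+\sK,
  \qquad
  P_q(\sigma) = \bigl(\sigma P_{q,1}^{-1}+P_{q,0}^{-1}\bigr)^{-1}.
\end{equation}
The second formula results from minimizing over $q_1$; see
\cite{BKMT}.

Consider a step from $t_n$ to $t_n+\Delta t$ and put
$\tau=1/\Delta t$. As shown below, the RK and DG methods both lead to
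a system matrix
\begin{equation}
  \label{eq:system}
  \cA_0 = \begin{bmatrix}
    D\otimes\sM+\bK & W\otimes\sB^T \\ -W\otimes\sB & 0
  \end{bmatrix},
  \qquad
  D \text{ invertible},\quad \sym D\ge0,\quad W \text{ SPD},
\end{equation}
with $D,W\in\R^{s\times s}$. Of $\bK$ we use only the following
property. There are an SPD matrix $W_\nu\in\R^{s\times s}$ and numbers
$\mu\ge0$, $\chi\ge1$ such that, with $\sK_\mu=\mu\sM+\sK$,
\begin{equation}
  \label{eq:Kconditions}
  \langle\bK v,v\rangle \ge \|v\|_{W_\nu\otimes\sK_\mu}^2,
  \qquad
  \|\bK v\|_{(W_\nu\otimes\sK_\mu)^{-1}}^2 \le \chi\langle\bK v,v\rangle
  \qquad\forall v.
\end{equation}
This holds with $\mu=0$ if $\bK$ is symmetric and
$W_\nu\otimes\sK\le\bK\le\chi W_\nu\otimes\sK$. Positive $\mu$ and
nonsymmetric $\bK$ are needed only in Corollary~\ref{cor:oseen}.

\subsection{Runge--Kutta time-stepping}
\label{ss:rk}

Take an RK method with invertible matrix $\mathbb A$, weights $b_i$
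and nodes $c_i$, and let $t_{n,i}=t_n+c_i\Delta t$. The stages
$(U_i,P_i)\in V_h\times Q_h$ satisfy
\begin{equation*}
  \tau\sum_{j=1}^s(\mathbb A^{-1})_{ij}(U_j-u_h^n,v)
  + (\nu(\cdot,t_{n,i})\nabla U_i,\nabla v) + b(v,P_i) - b(U_i,q)
  = (f(\cdot,t_{n,i}),v)
\end{equation*}
for all $(v,q)\in V_h\times Q_h$. Multiply the $i$th equation by
$w_i>0$ and set
\begin{equation*}
  W=\diag(w_i),\qquad D=\tau W\mathbb A^{-1},\qquad
  W_\nu=\diag\bigl(w_i\nu_0(t_{n,i})\bigr).
\end{equation*}
By \eqref{eq:viscosity}, the viscous matrix $\bK$ satisfies
\eqref{eq:Kconditions} with $\mu=0$. If the method is algebraically
stable and all $b_i$ are positive, then $w_i=b_i$ gives
$W\mathbb A+\mathbb A^TW\ge bb^T$, and hence $\sym D\ge0$. This covers
the Gauss, Radau IA, Radau IIA and Lobatto IIIC methods with any
number of stages \cite[Section~IV.12]{HW}.

For Radau IIA we also need a classical identity (see \cite{Dekker} and
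\cite[Section~IV.14]{HW}):
\begin{equation}
  \label{eq:dekker}
  \sum_{i=1}^s\frac{b_i}{c_i}\,\xi_i(\mathbb A^{-1}\xi)_i
  = \frac12\xi_s^2+\frac12\sum_{i=1}^s\frac{b_i}{c_i^2}\,\xi_i^2
  \qquad\forall\xi\in\R^s.
\end{equation}
To see it, write $\xi_i=c_i\varphi(c_i)$ with $\varphi$ of degree at
most $s-1$. Collocation gives
$(\mathbb A^{-1}\xi)_i=(t\varphi)'(c_i)$. The quadrature is exact to
degree $2s-2$, so the left side equals
$\int_0^1\varphi\,(t\varphi)'\,dt=\frac12\varphi(1)^2+\frac12\int_0^1\varphi^2\,dt$,
which is the right side. Since $c_i\le1$, the weights $w_i=b_i/c_i$
give
\begin{equation}
  \label{eq:strict}
  \sym D\ge\tfrac12\tau W.
\end{equation}
In particular, weights of the kind assumed in \cite{HLR} exist for
every $s$.

\subsection{Discontinuous Galerkin time-stepping}
\label{ss:dg}

Map the time step to $[0,1]$ and let $\varphi_1,\dots,\varphi_s$ be a
basis of the polynomials of degree at most $s-1$. Let $\kappa=1$ for
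the standard method and $\kappa(t)=e^{-t}$ for the weighted method of
\cite{HLR}. After division by $\Delta t$, the system matrix is that of
\eqref{eq:system} with
\begin{equation*}
  D_{ij}=\tau\int_0^1\varphi_j'\varphi_i\kappa\,dt+\tau\varphi_j(0)\varphi_i(0),
  \qquad
  W_{ij}=\int_0^1\varphi_j\varphi_i\kappa\,dt,
\end{equation*}
and $\bK$ is the matrix of
$\int_0^1(\nu\nabla u,\nabla v)\kappa\,dt$. Thus
\eqref{eq:Kconditions} holds with $\mu=0$ and
$(W_\nu)_{ij}=\int_0^1\nu_0\varphi_j\varphi_i\kappa\,dt$. For
$\varphi=\sum_j\xi_j\varphi_j$, integration by parts gives
\begin{equation}
  \label{eq:dgenergy}
  \langle D\xi,\xi\rangle
  =\frac\tau2\Bigl(\varphi(0)^2+\kappa(1)\varphi(1)^2-\int_0^1\varphi^2\kappa'\,dt\Bigr).
\end{equation}
So $\sym D\ge0$, and the weighted method satisfies
\eqref{eq:strict}. If $D\xi=0$, testing with $t\varphi'$ shows that
$\varphi'=0$, and testing with $1$ then shows that $\varphi=0$. Hence
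$D$ is invertible.

\subsection{A matrix-valued stage weight}
\label{ss:weight}

We use the following theorem of Kato \cite{Kato}, in its
finite-dimensional form. Let $X$ be SPD, and let $G$ be a real
invertible matrix with $G^TX+XG\ge0$. Then its principal powers
satisfy
\begin{equation}
  \label{eq:kato}
  |\operatorname{Im}x^*XG^rx|\le\tan(r\pi/2)\operatorname{Re}x^*XG^rx
  \qquad\forall x\in\mathbb C^s,\ 0<r<1.
\end{equation}
Substituting $x=G^{-r}y$ shows that the same inequality holds with
$G^{-r}$ in place of $G^r$.

\begin{lemma}
  \label{lem:weight}
  Let $G\in\R^{s\times s}$ be invertible with $\sym G\ge0$, let
  $0<\phi\le\pi/4$, and put $S=G^{2\phi/\pi}$. The equation
  \begin{equation}
    \label{eq:lyapunov}
    S^TN+NS=S^T-S
  \end{equation}
  has a unique solution $N$, which is skew-symmetric. The matrix
  $H=\sym((I+N)G)$ is SPD, and
  \begin{equation}
    \label{eq:weightbounds}
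    \|N\|_2\le\tan\phi,\qquad
    \|H^{-1/2}(I+N)GH^{-1/2}\|_2\le1/\sin\phi.
  \end{equation}
\end{lemma}
\begin{proof}
  \textbf{Step 1.} Write $\mathcal L_F(X)=F^TX+XF$. The matrix $S$ is
  real, commutes with $G$, and its eigenvalues have positive real
  parts. So $\mathcal L_S$ has the inverse
  $X\mapsto\int_0^\infty e^{-tS^T}Xe^{-tS}\,dt$, which preserves
  positive semidefiniteness and positive definiteness. In particular
  $N$ exists and is unique. As $-N^T$ also solves \eqref{eq:lyapunov},
  $N$ is skew-symmetric.

  \textbf{Step 2.} Let $X=(I+N)S$. Equation \eqref{eq:lyapunov} says
  that $X=S^T(I-N)=X^T$. Hence
  \begin{equation}
    \label{eq:LSX}
    \mathcal L_S(X)=S^T(I+N)S+S^T(I-N)S=2S^TS,
  \end{equation}
  and $X$ is SPD by Step~1. Because $S$ and $G$ commute, so do
  $\mathcal L_S$ and $\mathcal L_G$. Therefore
  \begin{equation*}
    \mathcal L_S(\mathcal L_G(X))=2\mathcal L_G(S^TS)=2S^T(G^T+G)S\ge0,
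  \end{equation*}
  and Step~1 gives $G^TX+XG\ge0$.

  \textbf{Step 3.} With $r=2\phi/\pi$ we have $I+N=XG^{-r}$ and
  $(I+N)G=XG^{1-r}$. Write $(I+N)G=H+N_1$ with $N_1$
  skew-symmetric. By \eqref{eq:kato}, the four Hermitian matrices
  \begin{equation*}
    (\tan\phi)I\pm iN,\qquad(\cot\phi)H\pm iN_1
  \end{equation*}
  are positive semidefinite. The first pair gives
  $\|N\|_2\le\tan\phi$, and the second gives $H\ge0$. If $x^*Hx=0$,
  then both matrices of the second pair annihilate $x$. So $(I+N)Gx=0$
  and $x=0$. Thus $H$ is SPD and
  $\|H^{-1/2}N_1H^{-1/2}\|_2\le\cot\phi$. Finally,
  $\|I+F\|_2^2=1+\|F\|_2^2$ for skew-symmetric $F$, which gives the
  second bound in \eqref{eq:weightbounds}.
\end{proof}

We apply the lemma to $G=W_\nu^{-1/2}DW_\nu^{-1/2}$, with the angle
$\phi\in(0,\pi/4]$ determined by $\sin2\phi=\chi^{-1/2}$. Set
\begin{equation}
  \label{eq:gamma}
  \gamma_\chi=1/\sin^2\phi=2\chi+2\sqrt{\chi(\chi-1)}\le4\chi,
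  \qquad Z=2\cos^2\phi\,(I+N).
\end{equation}
Write $\sym(ZG)=Y\Lambda Y^T$ with $Y$ orthogonal and
$\Lambda=\diag(\lambda_j)$, $\lambda_j>0$, and define
\begin{equation*}
  L=Y^TZW_\nu^{-1/2},\qquad R=W_\nu^{-1/2}Y,\qquad\sigma_j=\lambda_j+\mu.
\end{equation*}
The system with matrix $\cA_0$ is equivalent to the one with matrix
\begin{equation}
  \label{eq:transformed}
  \cA=
  \begin{bmatrix}L\otimes I&0\\0&(WR)^{-1}\otimes I\end{bmatrix}
  \cA_0
  \begin{bmatrix}R\otimes I&0\\0&(LW)^{-1}\otimes I\end{bmatrix}
  =\begin{bmatrix}A&I\otimes\sB^T\\-I\otimes\sB&0\end{bmatrix}.
\end{equation}
Since $L=(Y^TZY)R^T$, its velocity block is $A=A_1+A_2$ with
\begin{equation*}
  A_1=(Y^TZGY)\otimes\sM,\qquad
  A_2=\bigl((Y^TZY)\otimes I\bigr)\widehat{\bK},\qquad
  \widehat{\bK}=(R^T\otimes I)\bK(R\otimes I).
\end{equation*}
Let $\bK_0=I\otimes\sK_\mu$ and
$P_{\boldsymbol v}=\Lambda\otimes\sM+\bK_0=\diag(P_v(\sigma_j))$. As
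$R^TW_\nu R=I$, the conditions \eqref{eq:Kconditions} become
\begin{equation}
  \label{eq:Khat}
  \langle\widehat{\bK}v,v\rangle\ge\|v\|_{\bK_0}^2,\qquad
  \|\widehat{\bK}v\|_{\bK_0^{-1}}^2\le\chi\langle\widehat{\bK}v,v\rangle.
\end{equation}
For any $F\in\R^{s\times s}$, the operator norm of $F\otimes I$ with
respect to $\|\cdot\|_{\bK_0^{-1}}$ equals $\|F\|_2$.

\begin{lemma}[Coercivity]
  \label{lem:coercivity}
  For all $v$,
  \begin{equation*}
    \langle Av,v\rangle
    \ge\|v\|_{\Lambda\otimes\sM}^2+\langle\widehat{\bK}v,v\rangle
    \ge\|v\|_{P_{\boldsymbol v}}^2.
  \end{equation*}
\end{lemma}
\begin{proof}
  By construction $\sym A_1=\Lambda\otimes\sM$. From \eqref{eq:Khat}
  and $\chi-1=\cot^2 2\phi$,
  \begin{equation*}
    \|(\widehat{\bK}-\bK_0)v\|_{\bK_0^{-1}}^2
    =\|\widehat{\bK}v\|_{\bK_0^{-1}}^2-2\langle\widehat{\bK}v,v\rangle+\|v\|_{\bK_0}^2
    \le\cot^2(2\phi)\,\langle\widehat{\bK}v,v\rangle.
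  \end{equation*}
  Let $\widehat N=(Y^TNY)\otimes I$. The matrix $\widehat N\bK_0$ is
  skew-symmetric, so
  \begin{equation*}
    |\langle\widehat N\widehat{\bK}v,v\rangle|
    =|\langle\widehat N(\widehat{\bK}-\bK_0)v,v\rangle|
    \le\tan\phi\,\cot(2\phi)\,\langle\widehat{\bK}v,v\rangle.
  \end{equation*}
  Since $2\cos^2\phi\,(1-\tan\phi\cot2\phi)=1$, this gives
  $\langle A_2v,v\rangle\ge\langle\widehat{\bK}v,v\rangle$. The second
  inequality of the lemma follows from \eqref{eq:Khat}.
\end{proof}

\begin{lemma}[Continuity]
  \label{lem:continuity}
  For all $u$, we have
  $\|Au\|_{P_{\boldsymbol v}^{-1}}^2\le\gamma_\chi\langle Au,u\rangle$.
\end{lemma}
\begin{proof}
  By \eqref{eq:weightbounds}, $\|Z\|_2\le2\cos\phi$, and
  $2\cos\phi\,\chi^{1/2}=\gamma_\chi^{1/2}$. Hence
  \eqref{eq:weightbounds} and \eqref{eq:Khat} give
  \begin{equation*}
    \langle A_1u,v\rangle
    \le\gamma_\chi^{1/2}\|u\|_{\Lambda\otimes\sM}\|v\|_{\Lambda\otimes\sM},
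    \qquad
    \langle A_2u,v\rangle
    \le\gamma_\chi^{1/2}\langle\widehat{\bK}u,u\rangle^{1/2}\|v\|_{\bK_0}.
  \end{equation*}
  Add these and use Cauchy--Schwarz and Lemma~\ref{lem:coercivity} to
  get
  $\langle Au,v\rangle\le\gamma_\chi^{1/2}\langle
  Au,u\rangle^{1/2}\|v\|_{P_{\boldsymbol v}}$ for all $v$.
\end{proof}

\section{Preconditioning}
\label{s:preconditioning}

\subsection{Preconditioning for the Stokes equations}

For $j=1,\dots,s$ let $P_{v}^{(j)}$ and $P_{q}^{(j)}$ be SPD matrices
such that, for some $\zeta_v,\zeta_q\ge1$,
\begin{equation}
  \label{eq:inexact}
  P_v(\sigma_j)\le P_{v}^{(j)}\le\zeta_vP_v(\sigma_j),\qquad
  P_q(\sigma_j)\le P_{q}^{(j)}\le\zeta_qP_q(\sigma_j).
\end{equation}
Exact blocks correspond to $\zeta_v=\zeta_q=1$. Any spectrally
equivalent SPD approximation satisfies \eqref{eq:inexact} after
scaling. The preconditioner is
\begin{equation}
  \label{eq:preconditioner}
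  \cP_U=\begin{bmatrix}
    \omega\diag(P_{v}^{(j)})&I\otimes\sB^T\\0&\rho\diag(P_{q}^{(j)})
  \end{bmatrix},
\end{equation}
and $\cP$ is its block diagonal part.

\begin{theorem}
  \label{thm:main}
  Let Assumption~\ref{as:geometry} hold, and let $\beta$ and $c_b$ be
  the constants of Lemma~\ref{lem:stability}. Let $\cA_0$ satisfy
  \eqref{eq:system} and \eqref{eq:Kconditions}. This is the case for
  \eqref{eq:stokes}--\eqref{eq:viscosity} with standard or weighted DG
  time stepping of any degree, and with any algebraically stable RK
  method that has an invertible matrix and positive weights.

  Then the matrices $\cA$ of \eqref{eq:transformed} and $\cP_U$ of
  \eqref{eq:preconditioner} are FOV equivalent for every $\rho>0$ and
  $\omega>\gamma_\chi/4$. The constants have positive lower bounds
  that depend only on $\omega,\rho,\chi,\beta,c_b,\zeta_v,\zeta_q$,
  and hence not on $s$, the method, $\Delta t$, the mesh size or
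  $\nu_0$. For $\omega=\gamma_\chi$ and $\rho=c_b^2$,
  \begin{equation}
    \label{eq:mainbounds}
    c_\star\ge\frac{\beta^2}{2\gamma_\chi\zeta_v\zeta_qc_b^2},
    \qquad\bar c_\star\ge\frac12.
  \end{equation}
  In particular, if $\nu$ depends on time only, $\Go=\emptyset$ and
  the blocks are exact, then $\omega=2$ and $\rho=1$ give
  \begin{equation*}
    \|r^m\|_{\cP^{-1}}\le(1-\beta^2/8)^{m/2}\,\|r^0\|_{\cP^{-1}}.
  \end{equation*}
\end{theorem}
\begin{proof}
  Let $P_v=\diag(P_v^{(j)})$, $P_q=\diag(P_q^{(j)})$ and
  $B=I\otimes\sB$. Lemmas~\ref{lem:coercivity}
  and~\ref{lem:continuity} and \eqref{eq:inexact} give
  \begin{equation*}
    \langle Av,v\rangle\ge\zeta_v^{-1}\|v\|_{P_v}^2,\qquad
    \|Av\|_{P_v^{-1}}^2\le\|Av\|_{P_{\boldsymbol v}^{-1}}^2
    \le\gamma_\chi\langle Av,v\rangle.
  \end{equation*}
  Apply Lemma~\ref{lem:stability} to the $j$th block with
  $\sigma=\sigma_j$ and sum over $j$. With \eqref{eq:inexact} and
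  Lemma~\ref{lem:coercivity} we obtain
  \begin{equation*}
    \|B^Tq\|_{P_v^{-1}}^2\ge\frac{\beta^2}{\zeta_v\zeta_q}\|q\|_{P_q}^2,\qquad
    \|Bv\|_{P_q^{-1}}^2\le c_b^2\|v\|_{P_{\boldsymbol v}}^2\le c_b^2\langle Av,v\rangle.
  \end{equation*}
  So Theorem~\ref{thm:fov} applies. If $\omega=\gamma_\chi$, then
  $\theta=\frac12$ and $\Phi(x,y)\ge\frac12\min\{x,y\}$. Since
  $\beta\le c_b$, this gives \eqref{eq:mainbounds}. In the last case
  $\chi=1$, $\gamma_\chi=2$ and $c_b=1$, and we use \eqref{eq:gmres}.
\end{proof}

By \eqref{eq:blocks}, applying $\cP_U^{-1}$ with exact blocks takes,
for each $j$, one solve with each of the real SPD matrices
$\sigma_j\sM+\sK$, $P_{q,1}$ and $P_{q,0}$. Different $j$ can be
treated in parallel. The matrices $N$, $Y$ and $\Lambda$ are of size
$s\times s$. Apart from scalings by the temporal mass matrices $W$ and
$W_\nu$, the transformation \eqref{eq:transformed} involves only the
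orthogonal matrix $Y$ and the matrix $Z$. The condition number of $Z$
is at most $1/\cos\phi\le\sqrt2$.

\begin{remark}
  Let $\nu$ be constant, so that $\chi=1$, $\mu=0$, $W_\nu=\nu W$ and
  $S=G^{1/2}$. Then $ZG=XS$, and \eqref{eq:LSX} gives
  $\sym(ZG)=S^TS$. The shifts $\sigma_j$ are therefore the squared
  singular values of $G^{1/2}$. If \eqref{eq:strict} holds, then
  $\|(tI+G)^{-1}\|_2\le(t+\tau/(2\nu))^{-1}$, and the formula
  $G^{-1/2}=\pi^{-1}\int_0^\infty t^{-1/2}(tI+G)^{-1}\,dt$ gives
  $\sigma_j\ge\tau/(2\nu)$. Hence
  $\|v\|_{P_{\boldsymbol v}}^2\ge\frac12\|(R\otimes
  I)v\|^2_{W\otimes(\tau\sM+\nu\sK)}$. Our velocity norm thus controls
  the weighted norm of \cite{HLR}, uniformly in $s$.
\end{remark}

\subsection{Preconditioning in the presence of convection}

A Picard step for the Navier--Stokes equations adds the form
$c(u,v)=\frac12\bigl((\bar u\cdot\nabla u,v)-(\bar u\cdot\nabla
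v,u)\bigr)$ to the viscous term. The bounded wind $\bar u(x,t)$ varies
from stage to stage. Let $c_{inv}$ be such that
$\|\nabla v\|\le c_{inv}h_{\min}^{-1}\|v\|$ on $V_h$, where
$h_{\min}=\min_Th_T$.

\begin{corollary}
  \label{cor:oseen}
  Let Assumption~\ref{as:geometry} hold with $\Go=\emptyset$, and let
  $\nu$ be constant. Use Radau IIA with $w_i=b_i/c_i$, or the weighted
  DG method. Then the system with convection can be written in the
  form \eqref{eq:system}--\eqref{eq:Kconditions} with
  \begin{equation*}
    \chi=1+\delta^2,\qquad
    \delta=\|\bar u\|_\infty\min\bigl\{(\Delta t/\nu)^{1/2},\ 4c_{inv}\Delta t/h_{\min}\bigr\}.
  \end{equation*}
  For a bounded Courant number $\|\bar u\|_\infty\Delta t/h_{\min}$,
  the bounds \eqref{eq:mainbounds} are therefore uniform in $s$ and
  $\nu$.
\end{corollary}
\begin{proof}
  Replace $D$ by $D-\frac\tau4W$, which has an SPD symmetric part by
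  \eqref{eq:strict}, and add $\frac\tau4W\otimes\sM$ to $\bK$. With
  $W_\nu=\nu W$ and $\mu=\tau/(4\nu)$ we get
  $\bK=W_\nu\otimes\sK_\mu+\boldsymbol C$, where the convection matrix
  $\boldsymbol C$ is skew-symmetric. We have
  $|c(u,v)|\le\frac12\|\bar u\|_\infty(\|\nabla u\|\|v\|+\|u\|\|\nabla
  v\|)$. Using Cauchy--Schwarz for the first entry of the minimum and
  the inverse inequality for the second, we find
  $|c(u,v)|\le\delta\,\nu\|u\|_{v,\mu}\|v\|_{v,\mu}$. Summing over the
  stages, or integrating in time, gives
  $\|\boldsymbol Cv\|_{(W_\nu\otimes\sK_\mu)^{-1}}\le\delta\|v\|_{W_\nu\otimes\sK_\mu}$.
  As $\langle\boldsymbol Cv,v\rangle=0$, \eqref{eq:Kconditions}
  follows.
\end{proof}

\section{Limits of stage weighting}
\label{s:limits}

In this section $\nu$ is constant and $\bK=\nu W\otimes\sK$. For
$0\ne z\in V_h$, identified with its coefficient vector, put
$\epsilon(z)=\nu\Delta t\,\|\nabla z\|^2/\|z\|^2$. The preconditioners
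of \cite{HLR} are those of \eqref{eq:matrices} with $\cA=\cA_0$ and
$P_v=W\otimes(\tau\sM+\nu\sK)$. We show that no choice of their
weights or parameters makes their FOV constants independent of $s$.

\begin{proposition}
  \label{prop:diagonal}
  Consider Radau IIA with $s\ge2$ and any weights $w_i>0$, or the
  weighted DG method with $s\ge3$. Let $\cA=\cA_0$ and
  $P_v=W\otimes(\tau\sM+\nu\sK)$, and let $P_q$, $\omega$ and $\rho$
  be arbitrary. If $\cA$ and $\cP_U$ are FOV equivalent, then for
  every $0\ne z\in V_h$ with $\sB z=0$,
  \begin{equation*}
    c_\star\bar c_\star\le\frac{3+2\epsilon(z)}{1+s^2+2\epsilon(z)}.
  \end{equation*}
\end{proposition}
\begin{proof}
  Let $A$ be the velocity block of $\cA_0$, $v=\xi\otimes z$ and
  $y=(v,0)$. Then $\cA y=(Av,0)$, $\cP_Uy=(\omega P_vv,0)$ and
  \begin{equation*}
    \varrho(\xi):=\frac{\langle Av,v\rangle}{\|v\|_{P_v}^2}
    =\frac{g(\xi)+\epsilon(z)}{1+\epsilon(z)},
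    \qquad g(\xi):=\frac{\langle D\xi,\xi\rangle}{\tau\langle W\xi,\xi\rangle}.
  \end{equation*}
  Taking $x=\cP_Uy$ in the definition of $c_\star$ gives
  $0<c_\star\le\varrho(\xi)/\omega$. Taking $x=\cA y$ in that of
  $\bar c_\star$ and using Cauchy--Schwarz gives
  $\bar c_\star\le\omega\langle
  Av,v\rangle/\|Av\|_{P_v^{-1}}^2\le\omega/\varrho(\xi)$. It remains
  to find one $\xi$ with $g(\xi)\le3/2$ and another with
  $g(\xi)\ge(1+s^2)/2$.

  For Radau IIA, $g(e_i)=(\mathbb A^{-1})_{ii}$ for any weights. By
  \eqref{eq:dekker} and $b_s=s^{-2}$, we have $g(e_s)=(1+s^2)/2$ and
  $g(e_{s-1})=1/(2c_{s-1})$. Exactness of the quadrature gives
  $\frac16=\sum_ib_ic_i(1-c_i)\le
  c_{s-1}\sum_ib_i(1-c_i)=\frac12c_{s-1}$, so $g(e_{s-1})\le3/2$.

  For DG we use \eqref{eq:dgenergy}. The polynomial $t(1-t)$ gives
  $g=1/2$. Next take $\varphi=\sum_{j<s}\ell_j(0)\ell_j$, where the
  $\ell_j$ are the orthonormal Legendre polynomials on $[0,1]$. Then
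  $\varphi(0)=\int_0^1\varphi^2\,dt=s^2$, and $\kappa\le1$ gives
  $g\ge(1+s^2)/2$.
\end{proof}

For constant viscosity, Lemmas~\ref{lem:coercivity}
and~\ref{lem:continuity} give \eqref{eq:aconditions} with
$\gamma/\alpha=2$. No transformation of the stages gives a smaller
ratio for all $s$, time steps and meshes.

\begin{proposition}
  \label{prop:optimal}
  Let $1\le\gamma'<2$. For the Radau IIA method with $s$ sufficiently
  large there is an $\epsilon_0>0$ with the following property. If
  $V_h$ contains $z_1$ and $z_2$ with $\epsilon(z_1)\le\epsilon_0$ and
  $\epsilon(z_2)\ge1/\epsilon_0$, then there are no invertible
  $L,R\in\R^{s\times s}$ and SPD $P_v$ for which
  $A=LDR\otimes\sM+\nu LWR\otimes\sK$ satisfies \eqref{eq:aconditions}
  with $\gamma/\alpha\le\gamma'$.
\end{proposition}
\begin{proof}
  Suppose such matrices exist. Applying \eqref{eq:aconditions} to real
  and imaginary parts gives
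  $0<|v^*Av|\le\sqrt{\gamma'}\operatorname{Re}v^*Av$ for complex
  $v\ne0$. The quotient of two such values therefore has an argument
  of modulus at most $\psi=2\arccos(1/\sqrt{\gamma'})<\pi/2$. Let
  $\mathbb A^{-1}\xi=\lambda\xi$ with $\xi\ne0$, and take
  $v=R^{-1}\xi\otimes z$. Then
  \begin{equation*}
    v^*Av=\tau\|z\|^2\,(R^{-1}\xi)^*LW\xi\ \bigl(\lambda+\epsilon(z)\bigr).
  \end{equation*}
  The argument of $(\lambda+\epsilon(z_1))/(\lambda+\epsilon(z_2))$
  tends to $\arg\lambda$ as $\epsilon_0\to0$. So it suffices to find
  an eigenvalue with $\arg\lambda>\psi$.

  We show that the distance from $2i$ to the spectrum of
  $s^{-1}\mathbb A^{-1}$ tends to zero. This is part of the Pad\'e
  asymptotics of Saff and Varga \cite{SV}, and has the following short
  proof. The polynomial $Q(x)=\det(I-x\mathbb A)$ is the denominator
  of the $(s-1,s)$ Pad\'e approximant of $e^x$
  \cite[Sections~IV.3 and~IV.5]{HW}. It is a multiple of
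  $\sum_{j=0}^s\binom sj(2s-1-j)!\,(-x)^j$, and so it solves
  $xQ''+(x-2s+1)Q'-sQ=0$. Let $\vartheta_1,\dots,\vartheta_s$ be the
  eigenvalues of $s^{-1}\mathbb A^{-1}$. The function
  $f_s(x)=(Q'/Q)(sx)=s^{-1}\sum_j(x-\vartheta_j)^{-1}$ satisfies
  \begin{equation*}
    x\bigl(s^{-1}f_s'+f_s^2\bigr)+(x-2+s^{-1})f_s=1.
  \end{equation*}
  Suppose a disc about $2i$ contains no $\vartheta_j$ for infinitely
  many $s$. These $f_s$ are locally uniformly bounded in the disc, so
  a subsequence converges to a holomorphic $f_\infty$. The limit
  satisfies $(2xf_\infty+x-2)^2=x^2+4$. This is impossible, because
  the right side has a simple zero at $2i$.
\end{proof}

\appendix
\section{Proof of Theorem~\ref{thm:fov}}
\label{ap:fov}

\begin{proof}
  \textbf{Step 1.} We collect two elementary facts. The number
  $\Phi(x,y)$ is the smaller eigenvalue of the symmetric $2\times2$
  matrix with diagonal entries $x,y$ and off-diagonal entry
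  $-\theta\sqrt{xy}$. It has an eigenvector with positive entries. So
  \begin{equation}
    \label{eq:scalar}
    a^2-2\theta ab+b^2\ge\Phi(x,y)\,(a^2/x+b^2/y)\qquad\forall a,b\in\R,
  \end{equation}
  with equality for some $a,b>0$. The left side is at least
  $(1-\theta)(a^2+b^2)$, and therefore
  $\Phi(x,y)\ge(1-\theta)\min\{x,y\}$.

  The second inequality in \eqref{eq:aconditions} says that
  $\|g\|_{P_v^{-1}}^2\le\gamma\langle A^{-1}g,g\rangle=\gamma\langle
  A^{-T}g,g\rangle$ for all $g$. Taking $g=A^Tz$ gives
  \begin{equation}
    \label{eq:transpose}
    \|A^Tz\|_{P_v^{-1}}^2\le\gamma\langle Az,z\rangle.
  \end{equation}

  \textbf{Step 2.} We bound $c_\star$. For $\mathbf y=(v,q)$ let
  $E=\langle\cA\mathbf y,\cP^{-1}\cP_U\mathbf y\rangle$. Then
  $c_\star$ is the infimum of $E/\|\cP_U\mathbf y\|_{\cP^{-1}}^2$, and
  $\bar c_\star$ is the infimum of
  $E/\|\cA\mathbf y\|_{\cP^{-1}}^2$. Put $w=\omega^{-1}P_v^{-1}B^Tq$
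  and $z=v+w$, so that $\cP^{-1}\cP_U\mathbf y=(z,q)$. We find
  \begin{equation}
    \label{eq:E}
    E=\langle Av,v+w\rangle+\langle B^Tq,w\rangle
    =\langle Az,z\rangle-\langle w,A^Tz\rangle+\omega\|w\|_{P_v}^2.
  \end{equation}
  Let $a=\langle Az,z\rangle^{1/2}$ and
  $b=\omega^{1/2}\|w\|_{P_v}=\omega^{-1/2}\|B^Tq\|_{P_v^{-1}}$. By
  \eqref{eq:transpose}, $E\ge a^2-2\theta ab+b^2$. By the left
  inequalities in \eqref{eq:conditions},
  \begin{equation*}
    \|\cP_U\mathbf y\|_{\cP^{-1}}^2=\omega\|z\|_{P_v}^2+\rho\|q\|_{P_q}^2
    \le\omega\bigl(a^2/\alpha+\rho b^2/\beta^2\bigr).
  \end{equation*}
  Now \eqref{eq:scalar} gives the first bound in \eqref{eq:sharp}.

  \textbf{Step 3.} We bound $\bar c_\star$. Put $r=Av+B^Tq$, so that
  $w=\omega^{-1}P_v^{-1}(r-Av)$. By \eqref{eq:E},
  \begin{equation*}
    E=\langle Av,v\rangle+\langle r,w\rangle
    =\langle Av,v\rangle-\omega^{-1}\langle r,Av\rangle_{P_v^{-1}}
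    +\omega^{-1}\|r\|_{P_v^{-1}}^2.
  \end{equation*}
  This time let $a=\langle Av,v\rangle^{1/2}$ and
  $b=\omega^{-1/2}\|r\|_{P_v^{-1}}$. The right inequalities in
  \eqref{eq:conditions} give $E\ge a^2-2\theta ab+b^2$ and
  \begin{equation*}
    \|\cA\mathbf y\|_{\cP^{-1}}^2=b^2+\rho^{-1}\|Bv\|_{P_q^{-1}}^2\le b^2+\eta a^2/\rho.
  \end{equation*}
  As $\Phi$ is symmetric, \eqref{eq:scalar} gives the second bound.

  \textbf{Step 4.} We prove sharpness. Let $P_v=P_q=I_4$,
  $B=\diag(\beta I_2,c_bI_2)$ and $A=\diag(J,J)$, where
  \begin{equation*}
    J=\begin{bmatrix}\alpha&\sqrt{c_a^2-\alpha^2}\\-\sqrt{c_a^2-\alpha^2}&\alpha\end{bmatrix}.
  \end{equation*}
  Then $\sym A=\alpha I$ and $A^TA=AA^T=c_a^2I$. So
  \eqref{eq:conditions} and \eqref{eq:boundedness} hold, and
  \eqref{eq:aconditions} and \eqref{eq:transpose} are
  equalities. Since $B$ is invertible and diagonal, either of the
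  pairs $(z,w)$ and $(v,r)$ can be prescribed freely. In Step~2, take
  $z$ supported in the first two coordinates and $w$ a positive
  multiple of $A^Tz$. In Step~3, take $v$ supported in the last two
  coordinates and $r$ a positive multiple of $Av$. In each case the
  bounds for $E$ and for the denominator are equalities, and $b/a$ is
  an arbitrary positive number. Hence \eqref{eq:sharp} is attained. If
  $\omega\le\gamma/4$, then $\theta\ge1$, and $a=b$ gives $E\le0$.
\end{proof}

\section{Proof of Lemma~\ref{lem:stability}}
\label{ap:stability}

The proof combines the edge functions of \cite{BP,Boffi},
Verf\"urth's argument \cite{Verfurth} and an extension of the domain
across $\Go$, as in \cite{GQ}. For $\Go=\emptyset$ the result is close
to those of \cite{MSW,DST}. The additional work concerns the outflow
boundary.

We use the continuous inf-sup condition of \cite[Theorem~3.1 of the
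arXiv version]{MSW} in the following form. Let $O$ be a bounded
Lipschitz domain and $\sigma\ge1$. Every $r\in L^2(O)$ splits as
$r=r_1+r_0$ with $r_1\in H^1(O)$ and
\begin{equation}
  \label{eq:MSW}
  \sigma^{-1}\|\nabla r_1\|_O^2+\|r_0\|_O^2
  \le C_O\sup_{0\ne v\in H_0^1(O)^d}
  \frac{(\nabla\cdot v,r)_O^2}{\sigma\|v\|_O^2+\|\nabla v\|_O^2},
\end{equation}
where $C_O$ depends only on $O$. The mean of $r$ is included in
$r_1$. Here and below, a set as subscript indicates the $L^2$ norm or
inner product on that set.

We also use two standard quasi-interpolants. The first is the
Cl\'ement interpolant $I_h$ into $V_h$ \cite{Clement}, applied to
$H^1$ fields that vanish on $\Gamma_D$. The second is the Scott--Zhang
projection $J_h$ \cite{ScottZhang} onto the continuous piecewise
polynomials of degree $k-1$, defined on $L^2(\Omega)$ by averaging
over simplices and without boundary conditions. If $\omega_T$ is the
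union of the simplices touching $T$, both satisfy
\begin{equation}
  \label{eq:interp}
  \|\Pi g\|_T\lesssim\|g\|_{\omega_T},\qquad
  \|\nabla\Pi g\|_T+h_T^{-1}\|g-\Pi g\|_T+h_T^{-1/2}\|g-\Pi g\|_{\partial T}
  \lesssim\|\nabla g\|_{\omega_T}.
\end{equation}
The constants hidden in $\lesssim$ depend only on the quantities named
in Lemma~\ref{lem:stability}.

\begin{proof}[Proof of Lemma~\ref{lem:stability}]
  Denote the supremum in the lemma by $\|q\|_*$. For
  $v\in H^1(\Omega)^d$ vanishing on $\Gamma_D$,
  \begin{equation}
    \label{eq:parts}
    b(v,q)=(v,\nabla q)-\int_{\Go}q\,v\cdot n.
  \end{equation}

  \textbf{Step 1.} We prove the upper bound. For $v\in V_h$,
  \eqref{eq:parts} and the discrete trace inequality give
  $|b(v,q_1)|\lesssim\|v\|\,|q_1|_{1,h}$. Also
  $|b(v,q_0)|\le\sqrt d\,\|\nabla v\|\|q_0\|$. Adding these and using
  Cauchy--Schwarz gives $\|q\|_*\le c_b\|q\|_{q,\sigma}$. If
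  $\Go=\emptyset$, both constants equal $1$, because
  $\|\nabla\cdot v\|\le\|\nabla v\|$ on $H_0^1(\Omega)^d$.

  \textbf{Step 2.} We control two mesh-dependent quantities. Let
  $m_T=(\sigma+h_T^{-2})^{-1}$, and define $m_F$ and $m_e$ in the same
  way. These numbers are comparable, uniformly in $\sigma$, for mesh
  entities that touch. By the inverse inequality,
  $\|v\|_{v,\sigma}^2\lesssim\sum_Tm_T^{-1}\|v\|_T^2$ on $V_h$. Set
  \begin{equation*}
    E_1^2=\sum_Tm_T\|\nabla q\|_T^2,\qquad
    E_2^2=\sum_{F\in\mathcal F_{out}}m_Fh_F^{-1}\|q\|_F^2.
  \end{equation*}
  We claim that
  \begin{equation}
    \label{eq:E1E2}
    E_1+E_2\lesssim\|q\|_*\qquad\forall q\in Q_h.
  \end{equation}

  For an edge $e$, let $t_e$ be a unit tangent and $\psi_e$ the
  product of the hat functions of its endpoints. Take
  $v=\sum_em_e\psi_e(t_e\cdot\nabla q)t_e$, summed over the edges with
  an endpoint in the interior of $\Omega$. The function $\psi_e$
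  vanishes on $\partial\Omega$ and on every facet not containing
  $e$. Across facets containing $e$, the derivative $t_e\cdot\nabla q$
  is continuous. So $v\in V_h\cap H_0^1(\Omega)^d$. In each simplex,
  the $d$ edges at an interior vertex span $\R^d$. Shape regularity
  and equivalence of norms on polynomials then give
  \begin{equation*}
    b(v,q)=\sum_em_e\int_\Omega\psi_e(t_e\cdot\nabla q)^2\gtrsim E_1^2,
    \qquad\|v\|_{v,\sigma}\lesssim E_1.
  \end{equation*}
  Hence $E_1\lesssim\|q\|_*$.

  Next let $x_i$ run over the vertices near which $\partial\Omega$ is
  flat and contained in $\Go$. Let $\psi_i$ be the hat function and
  $n_i$ the outer normal at $x_i$, and let $h_i$ and $m_i$ be the
  values $h_F$ and $m_F$ of some boundary facet at $x_i$. The field
  $g=-q\sum_im_ih_i^{-1}\psi_in_i$ belongs to $V_h$. Let $v\in V_h$
  agree with $g$ at the Lagrange nodes on $\partial\Omega$ and vanish
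  at all other nodes. Assumption~\ref{as:geometry}(ii) and scaling
  give
  \begin{equation*}
    -\int_{\Go}q\,v\cdot n=\sum_im_ih_i^{-1}\int_{\Go}\psi_iq^2\gtrsim E_2^2,
    \qquad
    \sum_Tm_T^{-1}\|v\|_T^2\lesssim\sum_{F\in\mathcal F_{out}}m_F^{-1}h_F\|g\|_F^2\lesssim E_2^2.
  \end{equation*}
  By \eqref{eq:parts},
  $E_2^2\lesssim|b(v,q)|+|(v,\nabla q)|\lesssim(\|q\|_*+E_1)E_2$. This
  proves \eqref{eq:E1E2}.

  \textbf{Step 3.} We remove the outflow values of $q$ where the mesh
  does not resolve the length $\sigma^{-1/2}$. Call
  $F\in\mathcal F_{out}$ coarse if $\sigma h_F^2\ge1$, and fine
  otherwise. Let $q^\partial\in Q_h$ agree with $q$ at the Lagrange
  nodes of the closed coarse facets and vanish at all other nodes. As
  $\sigma^{-1}\le2m_F$ on coarse facets, scaling and \eqref{eq:E1E2}
  give
  \begin{equation*}
    \|q^\partial\|_{q,\sigma}^2\le\sigma^{-1}|q^\partial|_{1,h}^2
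    \lesssim\sum_{F\text{ coarse}}\sigma^{-1}h_F^{-1}\|q\|_F^2\lesssim\|q\|_*^2.
  \end{equation*}
  By Step~1, $\|q-q^\partial\|_*\lesssim\|q\|_*$. It therefore
  suffices to prove the lower bound for $q-q^\partial$. In Steps~4
  and~5 we may thus assume that $q$ vanishes on all coarse facets.

  \textbf{Step 4.} We pass to continuous test functions. Let
  $v\in H^1(\Omega)^d$ vanish on $\Gamma_D$. On fine facets
  $m_F^{-1}\le2h_F^{-2}$, so \eqref{eq:interp} gives
  \begin{equation*}
    \|I_hv\|_{v,\sigma}^2+\sum_Tm_T^{-1}\|v-I_hv\|_T^2
    +\sum_{F\text{ fine}}m_F^{-1}h_F\|v-I_hv\|_F^2\lesssim\|v\|_{v,\sigma}^2.
  \end{equation*}
  Apply \eqref{eq:parts} to $v-I_hv$. Only fine facets contribute to
  the boundary integral, and \eqref{eq:E1E2} yields
  \begin{equation}
    \label{eq:continuoustest}
    |b(v,q)|\le|b(I_hv,q)|+|b(v-I_hv,q)|
    \lesssim(\|q\|_*+E_1+E_2)\|v\|_{v,\sigma}\lesssim\|q\|_*\|v\|_{v,\sigma}.
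  \end{equation}

  \textbf{Step 5.} We prove the lower bound for $\sigma\ge1$. Put
  $\widetilde\Omega=\Omega$ if $\Go=\emptyset$, and extend $q$ by zero
  to $\widetilde\Omega$. Restrictions to $\Omega$ of fields in
  $H_0^1(\widetilde\Omega)^d$ vanish on $\Gamma_D$. By \eqref{eq:MSW}
  and \eqref{eq:continuoustest}, $q=r_1+r_0$ on $\widetilde\Omega$
  with
  \begin{equation}
    \label{eq:split}
    \sigma^{-1}\|\nabla r_1\|_{\widetilde\Omega}^2+\|r_0\|_{\widetilde\Omega}^2\lesssim\|q\|_*^2.
  \end{equation}
  Suppose $\Go\ne\emptyset$. Then $r_1=-r_0$ on $\Upsilon$. Let
  $\tilde r$ be the Stein extension of $r_1|_\Upsilon$ to $\R^d$. The
  extension operator is bounded in both $L^2$ and $H^1$, so
  \begin{equation*}
    \|\tilde r\|_{\widetilde\Omega}\lesssim\|r_0\|_\Upsilon,\qquad
    \|\nabla\tilde r\|_{\widetilde\Omega}\lesssim\|\nabla r_1\|_\Upsilon+\|r_0\|_\Upsilon.
  \end{equation*}
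  Replace $(r_1,r_0)$ by $(r_1-\tilde r,r_0+\tilde r)$. Since
  $\sigma\ge1$, \eqref{eq:split} still holds. Now $r_1$ vanishes on
  $\Upsilon$, and so it has zero trace on $\Go$.

  On $\Omega$ we have $q=J_hr_1+J_hr_0$, and
  $\|J_hr_1\|_F=\|J_hr_1-r_1\|_F$ for $F\in\mathcal F_{out}$. By
  \eqref{eq:interp}, $|J_hr_1|_{1,h}\lesssim\|\nabla r_1\|$ and
  $\|J_hr_0\|\lesssim\|r_0\|$. If $\Go=\emptyset$, we subtract the
  mean from each of the two parts, which increases neither
  quantity. Hence $\|q\|_{q,\sigma}\lesssim\|q\|_*$.

  \textbf{Step 6.} Let $\sigma<1$ and let $q\in Q_h$ be arbitrary.
  Since $\|v\|_{v,\sigma}\le\|v\|_{v,1}$, the case $\sigma=1$ gives
  $\|q\|_*\gtrsim\|q\|_{q,1}$. The Poincar\'e inequality, or the
  Friedrichs inequality if $\Go\ne\emptyset$, gives
  $\|q_1\|\lesssim|q_1|_{1,h}$ on $Q_h$. Therefore
  $\|q\|_{q,1}\gtrsim\|q\|\ge\|q\|_{q,\sigma}$, which completes the
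  proof.
\end{proof}

\end{document}
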